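# Scale Sensitivity of Optimal Rounding: The Gaussian Error Landscape Bounds Every Rounding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-training quantization rounds weights to a scaled integer grid so as to minimize a Hessian-weighted error. For round-to-nearest, this error is known to follow, as a function of the scale, the mean-squared error of a scalar Gaussian quantizer. We prove that the same curve bounds every rounding algorithm from below, including exhaustive search. For Gaussian weights and any dimension, bit-width, scale and Hessian $H$, the expected error is at least the Gaussian curve times $\sum_i 1/(H^{-1})_{ii}$. The bound has no error term, is exact for diagonal Hessians, and is nearly exact to second order around the identity. A high-probability version holds for all scales simultaneously and extends to arbitrary fixed weights after a uniformly random rotation, with no effective-rank condition. A stronger bound holds for algorithms with limited look-ahead. It shows that the Proxy-static objective bounds GPTQ from below in expectation, and it limits what any invertible preprocessing can gain for GPTQ.

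## 1 Introduction

Post-training quantization (PTQ) stores each weight of a trained network as a small integer times a scale. Once the scale is fixed, choosing the integers to minimize the reconstruction error is a closest vector problem. Practical methods solve it approximately, by round-to-nearest (RTN), by error compensation as in GPTQ (Frantar et al., 2022), or by local search.

Von Berg et al. (2026) studied how the error depends on the scale. For Gaussian weights and activations of large effective rank, they showed that the normalized RTN loss converges to the error $\mathcal E(s)$ of a scalar Gaussian quantizer, uniformly in the scale $s$. Their experiments suggest that this curve also describes the sensitivity of GPTQ. They leave trained weights and other rounding methods open, and they ask for methods that are less sensitive at low precision and equally accurate.

Behind these problems lies the question of whether the Gaussian curve belongs to RTN or to the grid itself. Rate–distortion theory cannot decide this, since it sees only the number of grid points and ignores the scale.

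We show that the curve belongs to the grid. With Gaussian weights $w$ and Hessian $H\succ0$, the loss of the best grid point satisfies

$$
\mathcal E(s)\sum_{i=1}^d\frac1{(H^{-1})_{ii}}\ \le\ \mathbb E\min_q\,(w-q)^\top H(w-q)\ \le\ \mathcal E(s)\sum_{i=1}^dH_{ii}.\tag{1}
$$

The upper bound is the loss of RTN. Each term on the left is the cost of rounding one weight while all the others remain real and compensate optimally. For a given $w$ these costs cannot be added, because errors in different coordinates can cancel. We prove that they can be added in expectation, even though the algorithm sees all the weights and searches for such cancellations.

**Paper Roadmap.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the lower bounds and examines their sharpness. Section 5 draws consequences for PTQ methods, and Section 6 lists what remains open. All proofs are in Appendix A.

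**Contributions.**

1. **A lower bound at every scale.** We prove (1), together with a refinement for algorithms that read the weights in order (Theorem 1).
2. **Searched scales and trained weights.** We make the bound uniform in the scale and extend it to arbitrary fixed weights under a Haar rotation (Theorem 2).
3. **Sharpness.** For weakly coupled Hessians, one sweep of coordinate updates nearly attains the bound, while GPTQ obtains at most half of the gain that the bound allows (Proposition 1).
4. **Limits for PTQ methods.** We bound the benefit of rotations, of general preprocessing for GPTQ, and of limited look-ahead (Corollary 1).

## 2 Related Work

**Layerwise post-training quantization.** GPTQ uses the updates of Optimal Brain Surgeon (Hassibi and Stork, 1992) and is equivalent to Babai's algorithm (Chen et al., 2026). Chee et al. (2023) and Zhang et al. (2025) bound its error from above. Chee et al. also prove its optimality within a class of linear-feedback methods, under a model for the rounding errors. Ordentlich and Polyanskiy (2026) and Li (2026) analyze it at high rate after a random rotation. Coordinate updates, which we use in Proposition 1, appear in Chee et al. (2023) and Behdin et al. (2023).

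**Lower bounds.** The standard converse is reverse waterfilling, which applies to all codebooks of a given size. Zador's volume bound applies to lattices at high resolution. Ordentlich and Polyanskiy (2026) develop both for PTQ. Neither gives the true optimum on an integer grid, even for $H=\mathrm{Id}$. Zhang and Saab (2026) prove worst-case counting bounds in terms of the smallest singular value of the activations. Shevchenko et al. (2023) obtain sharp bounds for encoders that apply a scalar nonlinearity to a linear map. Lower bounds on the layerwise error are also the topic of arXiv:2612.31837, whose results we have not compared with ours.

In integer least squares, one bounds the loss by a single coordinate's cost or by a simpler quadratic form below $H$; see Buchheim et al. (2012). A diagonal matrix $D\preceq H$ has $D_{ii}\le1/(H^{-1})_{ii}$. Thus (1) is at least as strong as every bound obtained from a diagonal minorant.

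**Optimal uniform scalar quantization.** Max (1960) computed optimal uniform quantizers for a Gaussian source, and von Berg et al. (2026) analyze the minimizer and curvature of $\mathcal E$. We need a stronger property of nearest rounding: its residual is more concentrated than that of any other rule. This is an analogue of the inequality of Anderson (1955) for a union of equally spaced intervals. We pass to higher dimensions with a variant of the conditional quantile transform of Rosenblatt (1952).

## 3 Notation and Preliminaries

**Notation.** We write $\|x\|_H^2=x^\top Hx$ and $w_{<i}=(w_1,\dots,w_{i-1})$. The variable $Z$ is standard Gaussian with density $\varphi$. Logarithms are natural. For $H\succ0$, the harmonic mean of the eigenvalues is $h=d/\operatorname{tr}H^{-1}$.

**Post-training quantization.** For a bit-width $B\ge2$, set $M=2^{B-1}-1$, $A=\{-M,\dots,M\}$ and $N=2M+1$. Let $\Pi_s$ round coordinatewise to the nearest point of $sA$. The Gaussian landscape is

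$$
\mathcal E(s)=\mathbb E\,(Z-\Pi_s(Z))^2 .
$$

Its minimum $\mathcal E^*$ is attained at a unique scale $s^*$ (von Berg et al., 2026).

For a weight row $w\in\mathbb R^d$ and a Hessian $H\succeq0$, typically the possibly damped Gram matrix of the activations, the optimal loss at scale $s$ is

$$
L(s)=\min_{q\in sA^d}\|w-q\|_H^2 .
$$

A *preprocessing* is an invertible matrix $T$, independent of the realized weights, that replaces $(w,H)$ by $(Tw,\,T^{-\top}HT^{-1})$.

**Definition 1.** A rounding algorithm has *look-ahead* $\ell\in\{0,\dots,d-1\}$ if each output $q_j$ depends on the weights only through those of index at most $j+\ell$. It may use $H$ and an independent random seed. We set

$$
\lambda_i^{(\ell)}=\min\bigl\{\|x\|_H^2:\ x_i=1,\ \ x_j=0\text{ for }j<i-\ell\bigr\}.
$$

Every algorithm has look-ahead $d-1$. At a fixed scale, GPTQ has look-ahead $0$ in its processing order. For $H\succ0$, write $H^{-1}=U^\top U$ with $U$ upper triangular. The Schur complement formula gives

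$$
\lambda_i^{(d-1)}=\frac1{(H^{-1})_{ii}},\qquad \lambda_i^{(0)}=\frac1{U_{ii}^2},\qquad \prod_i\lambda_i^{(0)}=\det H .
$$

## 4 Theoretical Results

We use two models for the weights.

- **(H1)** $w\sim\mathcal N(0,\mathrm{Id}_d)$.
- **(H1′)** $w$ is any fixed vector with $\|w\|^2=d$, and the preprocessing is $R^\top$ for a Haar orthogonal matrix $R$.

The normalization in (H1′) only expresses the scale in units of the root-mean-square weight.

### 4.1 A lower bound at every scale

We allow correlated weights, so that the result also applies after preprocessing.

**Theorem 1.** *Let $H\succeq0$. Let $w$ be a nondegenerate Gaussian vector and $\sigma_i^2=\operatorname{Var}(w_i\mid w_{<i})$. Fix scales $s_i>0$ and offsets $z_i\in\mathbb R$. Every algorithm with look-ahead $\ell$ and outputs $q_i\in s_iA+z_i$ satisfies*

$$
\mathbb E\|w-q\|_H^2\ \ge\ \sum_{i=1}^d\lambda_i^{(\ell)}\,\sigma_i^2\,\mathcal E(s_i/\sigma_i).
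$$

*In particular, under (H1), inequality (1) holds for all $d$, $B$, $s$ and $H\succ0$.*

The proof is in Appendix A.2. The residuals of a good algorithm are strongly dependent. We couple them with *independent* copies of the RTN residual, in such a way that each copy is at least as correlated with the algorithm's residual as with itself. A random combination of Optimal Brain Surgeon updates, weighted by these copies, then certifies the bound.

**Remark 1.** The underlying inequality, Lemma 2, applies to non-Gaussian weights and nonuniform codebooks. Moreover, suppose that the weights are independent centered Gaussians given their variances, as independent Laplace or Student weights are. Conditioning on the variances gives the bound $\sum_i\lambda_i^{(\ell)}\,\mathbb E(w_i-\Pi_s(w_i))^2$.

### 4.2 Searched scales and trained weights

In practice the scale is chosen after seeing the weights, and the weights are not random. The next theorem covers both points. Under (H1′) the optimal loss is $L_R(s)=\min_{q\in sA^d}\|w-Rq\|_H^2$, and the weights enter the bound through one number,

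$$
\nu=h\,\frac{w^\top H^{-1}w}{\|w\|^2}.
$$

Its average over all directions of $w$ is $1$. Define

$$
\psi_s(\alpha)=\bigl(\mathbb E\operatorname{dist}(\alpha Z,sA)^2\bigr)^{1/2},\qquad
\mathcal E_\nu(s)=\inf_{\alpha\in\mathbb R}\Bigl\{\psi_s(\alpha)^2+\frac{(1-\alpha)^2}{\nu}\Bigr\}.
$$

The choice $\alpha=1$ gives $\mathcal E(s)$. Other values account for the option of shrinking the weights before rounding them.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $H\succ0$ and $\theta=(M^2\log d/d)^{1/3}$.*

*(i) Under (H1), with probability at least $1-1/d$,*

$$
L(s)\ge(1-C\theta)\,d\,h\,\mathcal E(s)\qquad\text{for all }s>0 .
$$

*(ii) Under (H1′), with probability at least $1-1/d$,*

$$
L_R(s)\ge(1-C\theta)\,d\,h\,\mathcal E_\nu(s)\qquad\text{for all }s>0 .
$$

*Moreover, $\mathcal E_\nu(s)\ge\mathcal E^*/(1+\nu\mathcal E^*)$ for every $s$.*

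The proof is in Appendix A.3. The error term depends neither on the effective rank nor on the condition number of $H$.

**Remark 2.** The dependence on $\nu$ is necessary. Take $H=\mathrm{Id}+(\nu_0^{-1}-1)ww^\top/d$ and let $d\to\infty$, so that $h\to1$ and $\nu\to\nu_0$. Let $q=\beta\,\Pi_{s^*}(R^\top w)$. The identity $\mathbb E[Z\Pi_{s^*}(Z)]=\mathbb E[\Pi_{s^*}(Z)^2]=1-\mathcal E^*$ shows that the loss per weight tends to

$$
\beta^2\mathcal E^*(1-\mathcal E^*)+\bigl(1-\beta(1-\mathcal E^*)\bigr)^2/\nu_0 .
$$

The best $\beta$ gives $\mathcal E^*/(1-\mathcal E^*+\nu_0\mathcal E^*)$, which is within a factor $1/(1-\mathcal E^*)$ of our bound.

### 4.3 Sharpness

Both sides of (1) agree for diagonal $H$. The next result shows that the off-diagonal correction is also nearly right. Let $b(s)=\mathbb E[Z\Pi_s(Z)]$, so that $b(s^*)=1-\mathcal E^*$.

**Proposition 1.** *Assume (H1). Let $H=\mathrm{Id}+\varepsilon S$, where $0<\varepsilon\le1/2$ and $S$ is symmetric with zero diagonal and $\|S\|_{op}\le1$. Set $\Gamma=\varepsilon^2\|S\|_F^2$. The following hold up to errors $O(d\varepsilon^{9/4})$, with constants depending only on $B$ and $s$.*

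*(i) Every algorithm has expected loss at least $\mathcal E(s)(d-\Gamma)$.*

*(ii) The rule $q=\Pi_s\bigl(w+\varepsilon S(w-\Pi_s(w))\bigr)$ has expected loss $\mathcal E(s)(d-b(s)\Gamma)$.*

*(iii) Every algorithm with look-ahead $0$ has expected loss at least $\mathcal E(s)(d-\Gamma/2)$.*

The proof is in Appendix A.4. RTN has expected loss $\mathcal E(s)d$. Suppose that $\|S\|_F^2$ is of order $d$ and $\varepsilon$ is small. At the scale $s^*$, one sweep then achieves about 81% of the improvement permitted by Theorem 1 at 2 bits, and about 95% at 3 bits. GPTQ achieves at most about half.

## 5 Implications for LLM Quantization

**Corollary 1.** *Assume (H1) and $H\succ0$.*

*(i) After any orthogonal preprocessing, every algorithm at scale $s$ has expected loss at least $d\,h\,\mathcal E(s)$. With arbitrary fixed per-coordinate scales, the bound is $d\,h\,\mathcal E^*$.*

*(ii) After any invertible preprocessing, and with arbitrary fixed per-coordinate scales, every algorithm with look-ahead $0$ has expected loss at least $d\,(\det H)^{1/d}\mathcal E^*$.*

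*(iii) After a uniformly random permutation or a Haar rotation, every algorithm with look-ahead $\ell$ at scale $s$ has expected loss at least*

$$
\mathcal E(s)\Bigl(\mathbb E\sum_iU_{ii}^{-2}-\frac\ell d\operatorname{tr}H\Bigr),
$$

*where $U$ belongs to the transformed Hessian.*

**Scale sensitivity.** Let $F(s)$ be the expected loss of any algorithm after any rotation. Write its best value as $\inf F=\gamma\,d\,h\,\mathcal E^*$, where $\gamma\ge1$. By part (i),

$$
\frac{F(s)}{\inf F}\ \ge\ \frac1\gamma\,\frac{\mathcal E(s)}{\mathcal E^*}\qquad\text{for all }s>0 .
$$

So an algorithm can be less sensitive than the Gaussian curve only by the factor by which it misses the lower bound. If it is at least as accurate as RTN, then $\gamma\le\operatorname{tr}H/(dh)$.

Theorem 2(i) also applies to the min-max scale $\max_i|w_i|/M$. At fixed $B$ this scale diverges with $d$, and $\mathcal E(s)\to1$ as $s\to\infty$. Every algorithm therefore loses at least $(1-o(1))dh$ at that scale.

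**Proxy-static and search.** Von Berg et al. (2026) choose the scale by minimizing the Proxy-static objective $\sum_i(w_i-\Pi_s(w_i))^2/U_{ii}^2$. Its expectation is exactly the bound of Theorem 1 for $\ell=0$. By part (iii), look-ahead $\ell=o(d)$ lowers this bound by only $o(\operatorname{tr}H)\,\mathcal E(s)$. This covers, for example, exact minimization within small blocks combined with error compensation between blocks.

**Comparison with waterfilling.** When all eigenvalues are above the water level, the rate–distortion bound is $d(\det H)^{1/d}N^{-2}$. Our bound $dh\mathcal E^*$ is larger exactly when $(\det H)^{1/d}/h<N^2\mathcal E^*$. The table lists this threshold, using the values of Max (1960). Its last column is the limiting ratio of the two bounds for eigenvalues proportional to $1/j$, where $(\det H)^{1/d}/h\to e/2$.

| $B$ | $N$ | $\mathcal E^*$ | $N^2\mathcal E^*$ | Ratio for the spectrum $1/j$ |
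|---|---|---|---|---|
| 2 | 3 | 0.1902 | 1.71 | 1.26 |
| 3 | 7 | 0.0469 | 2.30 | 1.69 |
| 4 | 15 | 0.0129 | 2.90 | 2.13 |

## 6 Limitations and Future Work

The Gaussian landscape, weighted by the inverse Hessian, bounds the error of every rounding algorithm at every bit-width and scale. We do not determine the optimal loss for strongly coupled Hessians. With many small eigenvalues, waterfilling can be the stronger bound. For an undamped singular Hessian, our bound for unrestricted algorithms can vanish.

Theorem 1 has no error term, but the constant in Theorem 2 is too large for it to be informative at present layer widths. For fixed weights we need a Haar rotation, so the randomized Hadamard transform is covered only under (H1). Data-dependent scales for many small groups are not covered. We have not run experiments on trained models.

## Appendix A: Theory

### A.1 Known results

**(F1)** If $f$ is $K$-Lipschitz and $g$ is a standard Gaussian vector, then $\operatorname{Var}f(g)\le K^2$ and $\mathbb P(f(g)\le\mathbb Ef(g)-Kx)\le e^{-x^2/2}$ for $x\ge0$ (Boucheron et al., 2013).

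**(F2)** Let $p_s(x)=\sum_{k\in\mathbb Z}\varphi(x+ks)$ and $a=e^{-2\pi^2/s^2}$. Poisson summation and Jacobi's triple product give

$$
p_s(x)=\frac1s\prod_{n\ge1}(1-a^{2n})\bigl(1+2a^{2n-1}\cos(2\pi x/s)+a^{4n-2}\bigr).
$$

Hence $p_s$ is nonincreasing on $[0,s/2]$. Its average is $1/s$, so $p_s(s/2)\le1/s$.

**(F3)** An $N$-point quantizer of $Z$ has mean-squared error at least $N^{-2}$ (Cover and Thomas, 2006). Thus $\mathcal E(s)\ge(3M)^{-2}$.

**(F4)** A standard Gaussian vector $g\in\mathbb R^d$ satisfies $\mathbb P(\|g\|^2\le d)\ge1/2$ (Chen and Rubin, 1986).

**(F5)** Let $\|S\|_\square=\max_{I,I'}|\sum_{i\in I,j\in I'}S_{ij}|$. Let $S$ be symmetric with zero diagonal, and let $J$ contain each index independently with probability $p$. Then

$$
\mathbb E\|S_{JJ}\|_\square\le C\Bigl(p^2\|S\|_\square+p^{3/2}\sum_j\|S_{:j}\|\Bigr)
$$

for an absolute constant $C$ (Rudelson and Vershynin, 2007).

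### A.2 Proof of Theorem 1

We first show that no shift of the grid concentrates the residual more than nearest rounding does.

**Lemma 1.** *Let $r=Z-\Pi_s(Z)$. Every interval $I$ of length $2t$ satisfies $\mathbb P(Z\in sA+I)\le\mathbb P(|r|\le t)$.*

*Proof.* Suppose that $t\ge s/2$. Then $sA+I$ lies in an interval of length $2(Ms+t)$. Its probability is at most $\mathbb P(|Z|\le Ms+t)=\mathbb P(|r|\le t)$.

Now let $t<s/2$ and $\rho(x)=\sum_{|k|\le M}\varphi(x+ks)$. The two probabilities equal $\int_I\rho$ and $\int_{-t}^t\rho$. For $|x|\le s/2$, the points $x+ks$ with $|k|\le M$ are the $N$ points of $x+s\mathbb Z$ closest to zero. Therefore $\rho(x+js)\le\rho(x)$ for every integer $j$. Reducing $I$ modulo $s$ gives a set $I'\subset[-s/2,s/2]$ of measure $2t$ with $\int_I\rho\le\int_{I'}\rho$. Since $\rho$ is even, it suffices to prove that it is nonincreasing on $[0,s/2]$.

Set $\rho_k(x)=\varphi(ks+x)+\varphi(ks-x)$. If $(M+\frac12)s\le1$, concavity of $\varphi$ on $[-1,1]$ makes each $\rho_k$ with $1\le k\le M$ nonincreasing on $[0,s/2]$. The same then holds for $\rho=\varphi+\sum_{k=1}^M\rho_k$.

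If $(M+\frac12)s>1$, convexity of $\varphi$ on $[1,\infty)$ makes each $\rho_k$ with $k>M$ nondecreasing on $[0,s/2]$. Then $\rho=p_s-\sum_{k>M}\rho_k$ is nonincreasing by (F2). ∎

The next lemma turns such a one-dimensional comparison into a bound for any quadratic loss.

**Lemma 2.** *Let $H\succeq0$, let $w$ be square-integrable, and let $A_1,\dots,A_d\subset\mathbb R$ be finite. Let $r_1,\dots,r_d$ be symmetric, atomless, square-integrable random variables. Suppose that almost surely, for all $i$ and all closed intervals $I$,*

$$
\mathbb P(w_i\in A_i+I\mid w_{<i})\le\mathbb P(|r_i|\le|I|/2).\tag{2}
$$

*Then every algorithm with look-ahead $\ell$ and outputs $q_i\in A_i$ satisfies*

$$
\mathbb E\|w-q\|_H^2\ge\sum_i\lambda_i^{(\ell)}\,\mathbb Er_i^2 .
$$

*Proof.* Let $\omega$ be the seed, $e=w-q$ and $\delta_i=\mathbb Er_i^2$. Let $Q_i$ be the quantile function of $r_i$.

*Step 1: independent uniform variables.* We construct $\xi_d,\xi_{d-1},\dots,\xi_1$ in this order. Before step $i$, we require that $\xi_{i+1},\dots,\xi_d$ be independent, uniform on $(0,1)$, and independent of $(\omega,w_1,\dots,w_i)$. This is vacuous for $i=d$.

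Let $\mathcal G_i$ be the $\sigma$-algebra generated by $\omega$, $w_{<i}$ and $\xi_{i+1},\dots,\xi_d$. By the requirement, the conditional law of $w_i$ given $\mathcal G_i$ is its conditional law given $w_{<i}$. Since $e_i\in I$ implies $w_i\in A_i+I$, assumption (2) yields

$$
\mathbb P(e_i\in I\mid\mathcal G_i)\le\mathbb P(|r_i|\le|I|/2)\quad\text{for all closed intervals }I.\tag{3}
$$

In particular, the conditional distribution function $F_i$ of $e_i$ given $\mathcal G_i$ is continuous. Define $\xi_i=F_i(e_i)$. This variable is uniform and independent of $\mathcal G_i$, so the requirement holds before step $i-1$.

Set $\pi_i=Q_i(\xi_i)$. These variables are independent and centered, with $\mathbb E\pi_i^2=\delta_i$.

*Step 2: correlations with the error.* For $0<u<1/2$, the interval $[F_i^{-1}(u),F_i^{-1}(1-u)]$ has conditional probability $1-2u$. By (3) and the symmetry of $r_i$, its length is at least $2Q_i(1-u)$.

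We have $e_i=F_i^{-1}(\xi_i)$ almost surely and $Q_i(u)=-Q_i(1-u)$ almost everywhere. Hence

$$
\mathbb E[e_i\pi_i\mid\mathcal G_i]
=\int_0^{1/2}\bigl(F_i^{-1}(1-u)-F_i^{-1}(u)\bigr)Q_i(1-u)\,du
\ \ge\ 2\int_0^{1/2}Q_i(1-u)^2\,du=\delta_i .\tag{4}
$$

If $j<i-\ell$, then $e_j$ is $\mathcal G_i$-measurable by the look-ahead condition, so

$$
\mathbb E[e_j\pi_i]=0 .\tag{5}
$$

*Step 3: the certificate.* Write $\lambda_i=\lambda_i^{(\ell)}$, and let $x^{(i)}$ attain the minimum in Definition 1. The first-order conditions give $(Hx^{(i)})_j=0$ for all $j\ge i-\ell$ with $j\ne i$. Consequently $(Hx^{(i)})_i=\|x^{(i)}\|_H^2=\lambda_i$.

Put $X=\sum_i\pi_ix^{(i)}$. Independence of the $\pi_i$ gives $\mathbb E\|X\|_H^2=\sum_i\lambda_i\delta_i$. By (4) and (5),

$$
\mathbb E[e^\top HX]=\sum_i\lambda_i\,\mathbb E[e_i\pi_i]\ge\sum_i\lambda_i\delta_i .
$$

The claim follows from $\|e\|_H^2\ge2e^\top HX-\|X\|_H^2$. ∎

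*Proof of Theorem 1.* Given $w_{<i}$, the weight $w_i$ is Gaussian with variance $\sigma_i^2$. Its conditional mean and the offset $z_i$ only translate the interval in (2). By Lemma 1, condition (2) holds with $r_i=\sigma_i(Z-\Pi_{s_i/\sigma_i}(Z))$. Since $\mathbb Er_i^2=\sigma_i^2\mathcal E(s_i/\sigma_i)$, Lemma 2 gives the bound.

The left side of (1) is the case $\ell=d-1$. The right side is the expected loss of RTN, whose residuals are independent and centered. ∎

### A.3 Proof of Theorem 2

We begin with properties of the scalar functions. We set $\mathcal E(0)=1$.

**Lemma 3.** *(a) The function $\psi_s(\alpha)$ is $1$-Lipschitz in $\alpha$, $M$-Lipschitz in $s$, nondecreasing in $|\alpha|$, and at most $|\alpha|$.*

*(b) The function $\mathcal E_\nu$ is continuous, and $\mathcal E^*/(1+\nu\mathcal E^*)\le\mathcal E_\nu(s)\le1$.*

*(c) For $0<\theta<1$, we have $\mathcal E_{\nu+\theta}(s)\ge(1-\theta)\mathcal E_\nu(s)$.*

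*Proof.* (a) The Lipschitz bounds follow from the triangle inequality, and $\psi_s(\alpha)\le|\alpha|$ because $0\in A$. Gaussian integration by parts and (F2) give

$$
b(s)=s\sum_{j=-M}^{M-1}\varphi\bigl((j+\tfrac12)s\bigr)\le s\,p_s(s/2)\le1 .
$$

For $\alpha>0$, it follows that $\partial_\alpha\psi_s(\alpha)^2=2\alpha(1-b(s/\alpha))\ge0$. Finally, $\psi_s$ is even.

(b) By (a), $\sqrt{\mathcal E_\nu}$ is an infimum of $M$-Lipschitz functions of $s$. For the lower bound, use $\psi_s(\alpha)^2=\alpha^2\mathcal E(s/|\alpha|)\ge\alpha^2\mathcal E^*$ and minimize over $\alpha$. For the upper bound, take $\alpha=1$.

(c) Given $\alpha$, put $c=(1-\alpha)/(\nu+\theta)$ and test the infimum defining $\mathcal E_\nu$ at $\alpha+\theta c=1-\nu c$. By (a) and convexity of the square,

$$
\mathcal E_\nu(s)\le(\psi_s(\alpha)+\theta|c|)^2+\nu c^2\le\frac{\psi_s(\alpha)^2}{1-\theta}+\frac{(1-\alpha)^2}{\nu+\theta}.
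$$

Multiply by $1-\theta$ and take the infimum over $\alpha$. ∎

We prove Theorem 2 with $C=63$. We may assume $\theta<1/63$, since otherwise there is nothing to prove. Then $d\ge100$, $M^2\le d$ and $\theta\ge d^{-1/3}$.

Rescale $H$ so that $h=1$, and define

$$
G=(H^{-1}+\theta\,\mathrm{Id})^{-1}.
$$

Since $\|H^{-1}\|_{op}\le\operatorname{tr}H^{-1}=d$, we have

$$
G\preceq H,\qquad \frac{\mathrm{Id}}{d+1}\preceq G\preceq\frac{\mathrm{Id}}\theta,\qquad \operatorname{tr}G^{-1}=(1+\theta)d .\tag{6}
$$

**Lemma 4.** *Fix an orthogonal matrix $O$ and a subspace $V$ of dimension at most $2$. With probability at least $1-d^{-2}$, a standard Gaussian vector $g$ satisfies*

$$
\|g+t-\sigma Ov\|_G\ge(1-31\theta)\sqrt{d\,\mathcal E(\sigma)}
$$

*for all $\sigma>0$, all $v\in A^d$, and all $t\in V$ with $\|t\|_G\le d^3$.*

*Proof.* Let $\Psi(\sigma,t)=\min_{v\in A^d}\|g+t-\sigma Ov\|_G$. Apply Theorem 1 to the weights $O^\top g$, the Hessian $O^\top GO$ and the offsets $-O^\top t$. With Cauchy–Schwarz and (6), this gives

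$$
\mathbb E\Psi(\sigma,t)^2\ge\mathcal E(\sigma)\sum_i\frac1{(O^\top G^{-1}O)_{ii}}\ge\frac{d\,\mathcal E(\sigma)}{1+\theta}.
$$

By continuity, the same holds at $\sigma=0$. As a function of $g$, $\Psi$ is $\theta^{-1/2}$-Lipschitz. By (F1), for fixed $(\sigma,t)$ and outside an event of probability $d^{-18}$,

$$
\Psi(\sigma,t)\ge\sqrt{d\,\mathcal E(\sigma)/(1+\theta)}-\theta^{-1/2}-6\sqrt{\log d/\theta}.
$$

Take a union bound over $\sigma\in\{0,d^{-2},2d^{-2},\dots,d^4\}$ and over a $1$-net, in $\|\cdot\|_G$, of the allowed $t$. There are at most $d^{13}$ pairs.

The function $\Psi$ is $1$-Lipschitz in $t$. Both $\Psi$ and $\sqrt{d\,\mathcal E(\sigma)}$ are $d^2$-Lipschitz in $\sigma$, since $M\sqrt{d/\theta}\le d^2$. Passing from the net to all $\sigma\in[0,d^4]$ and all allowed $t$ therefore costs at most $3$, and we obtain

$$
\Psi(\sigma,t)\ge\sqrt{d\,\mathcal E(\sigma)/(1+\theta)}-10\sqrt{\log d/\theta}.
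$$

By the definition of $\theta$ and (F3),

$$
\sqrt{\log d/\theta}=\theta\sqrt d/M\le3\theta\sqrt{d\,\mathcal E(\sigma)} .
$$

This proves the claim for $\sigma\le d^4$.

Now let $\sigma>d^4$. For $v=0$, the claim follows from the case $\sigma=0$, because $\mathcal E(\sigma)\le\mathcal E(0)$. For $v\ne0$, we have $\|\sigma Ov\|_G\ge d^4/\sqrt{d+1}\ge2d^3+\sqrt d$. The claim then holds whenever $\|g\|_G\le d^3$, which fails with probability at most $d^{-4}$ by Markov's inequality. The total failure probability is at most $d^{-5}+d^{-4}\le d^{-2}$. ∎

*Proof of Theorem 2.* Part (i) follows from Lemma 4 with $O=\mathrm{Id}$ and $t=0$, since $G\preceq H$. The last assertion is Lemma 3(b).

For part (ii), let $\mathcal B$ be the event that some $s>0$ and $q\in sA^d$ satisfy

$$
\|w-Rq\|_H^2<(1-63\theta)\,d\,\mathcal E_\nu(s).\tag{7}
$$

By continuity we may take $s$ rational. On $\mathcal B$, we can thus choose such a pair as a measurable function of $R$.

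*Step 1: separating the direction of the weights.* Define

$$
u=\frac w{\sqrt d},\qquad \alpha=\frac{\langle Rq,w\rangle}d,\qquad y=Rq-\alpha w,\qquad \nu'=u^\top G^{-1}u=\nu+\theta .
$$

Then $y\perp u$, and the error is $e=w-Rq=(1-\alpha)w-y$. Project $e$ onto $G^{-1}u$ in the inner product given by $G$. With the deterministic vector $a=\sqrt d\,(u-G^{-1}u/\nu')$, this gives

$$
\|e\|_G^2=\frac{d(1-\alpha)^2}{\nu'}+\|(1-\alpha)a-y\|_G^2 .\tag{8}
$$

We also record that $\|a\|_G^2=d(u^\top Gu-1/\nu')\le d/\theta$. By (6) and (7), $\|e\|^2\le d(d+1)$. Hence $\|y\|\le2d$ and $|1-\alpha|\le2\sqrt d$.

*Step 2: replacing the weights by a Gaussian vector.* Let $g$ be standard Gaussian and independent of $R$, and put $u'=g/\|g\|$. Let $P$ be the reflection in the hyperplane orthogonal to $u-u'$, so that $Pu=u'$. Conditionally on $g$, the matrix $O=PR$ is Haar distributed. Therefore $O$ and $g$ are independent.

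Since $y\perp u$, we have $Py=y+c(u-u')$ with $c=2\langle y,u'\rangle/\|u-u'\|^2$. Applying $P$ to $Rq=\alpha w+y$ gives the exact identity

$$
(1-\alpha)a-y=\alpha'g+(1-\alpha)a+cu-Oq,\qquad \alpha'=\frac{\alpha\sqrt d-c}{\|g\|}.\tag{9}
$$

Let $\mathcal K$ be the event that the conclusion of Lemma 4 holds for $g$, $O$ and $V=\operatorname{span}(a,u)$. By independence, $\mathbb P(\mathcal K^c)\le d^{-2}$.

On $\mathcal B$, also consider the event

$$
\mathcal D=\{\|g\|^2\le d,\ \ \langle g,u\rangle\le0,\ \ \alpha\langle g,y\rangle\le0\}.
$$

Given $R$, the norm of $g$ and its signs along the orthogonal vectors $u$ and $y$ are independent. Thus $\mathbb P(\mathcal D\mid R)\ge1/8$ on $\mathcal B$, by (F4). On $\mathcal D$ we have $\|u-u'\|^2\ge2$ and $\alpha c\le0$. It follows that $|c|\le\|y\|\le2d$ and $|\alpha'|\ge|\alpha|$.

*Step 3: the three events are incompatible.* Suppose that $\mathcal B$, $\mathcal D$ and $\mathcal K$ all occur. We claim that

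$$
\|e\|_G^2\ge(1-31\theta)^2\,d\,\Bigl(\psi_s(\alpha)^2+\frac{(1-\alpha)^2}{\nu'}\Bigr).\tag{10}
$$

If $|\alpha|<1/d$, then $\psi_s(\alpha)^2\le d^{-2}\le\theta(1-\alpha)^2/\nu'$, because $\nu'\le d+1$. The first term of (8) already gives (10).

If $|\alpha|\ge1/d$, the vector $t=((1-\alpha)a+cu)/\alpha'$ belongs to $V$ and satisfies $\|t\|_G\le4d^2/\sqrt\theta\le d^3$. Since $A$ is symmetric, $q/\alpha'\in(s/|\alpha'|)A^d$. By (9), Lemma 4 and Lemma 3(a),

$$
\|(1-\alpha)a-y\|_G\ge(1-31\theta)\sqrt d\,\psi_s(\alpha')\ge(1-31\theta)\sqrt d\,\psi_s(\alpha).
$$

Together with (8), this proves (10).

By (10) and Lemma 3(c),

$$
\|e\|_H^2\ge(1-31\theta)^2(1-\theta)\,d\,\mathcal E_\nu(s)\ge(1-63\theta)\,d\,\mathcal E_\nu(s),
$$

which contradicts (7). Hence $\mathbb P(\mathcal B)/8\le\mathbb P(\mathcal K^c)\le d^{-2}$, and $\mathbb P(\mathcal B)\le1/d$. ∎

### A.4 Proof of Proposition 1

Constants in this subsection depend only on $B$ and $s$.

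The Neumann series gives $(H^{-1})_{ii}=1+\varepsilon^2(S^2)_{ii}+O(\varepsilon^3)$, so (i) follows from Theorem 1. For (iii), apply Theorem 1 with $\ell=0$ and use

$$
\sum_i\lambda_i^{(0)}\ge d(\det H)^{1/d}\ge d+\log\det H=d-\Gamma/2+O(d\varepsilon^3).
$$

For (ii), put $r=w-\Pi_s(w)$, $m=\varepsilon Sr$ and $\Delta=q-\Pi_s(w)$. Expanding $w-q=r-\Delta$ gives

$$
\|w-q\|_H^2=\|w+m-\Pi_s(w+m)\|^2-\|m\|^2-\langle r,m\rangle+\varepsilon\Delta^\top S\Delta .\tag{11}
$$

The $r_i$ are independent and centered, with $|r_i|\le|w_i|$. Since $S_{ii}=0$, the variable $m_i$ is independent of $w_i$. It is also sub-Gaussian with norm $O(\varepsilon)$. Moreover, $\mathbb E\langle r,m\rangle=0$ and $\mathbb E\|m\|^2=\mathcal E(s)\Gamma$.

The function $f(x)=\mathbb E\operatorname{dist}(Z+x,sA)^2$ is even, and

$$
f''(x)=2-2s\sum_{j=-M}^{M-1}\varphi\bigl((j+\tfrac12)s-x\bigr).
$$

Its fourth derivative is bounded, so $f(x)=\mathcal E(s)+(1-b(s))x^2+O(x^4)$. The first three terms of (11) therefore have total expectation $\mathcal E(s)(d-b(s)\Gamma)+O(d\varepsilon^4)$.

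It remains to bound the last term. Let $J$ be the set of indices $i$ for which $w_i$ lies within $\varepsilon^{5/6}$ of a rounding threshold. It contains each index independently with probability $p=O(\varepsilon^{5/6})$.

We always have $|\Delta_i|\le2Ms$. For $i\notin J$, a nonzero $\Delta_i$ requires $|m_i|>\varepsilon^{5/6}$, which has probability $O(\varepsilon^4)$. Thus $\mathbb E\|\Delta_{J^c}\|^2=O(d\varepsilon^4)$, and the terms of $\Delta^\top S\Delta$ involving $J^c$ contribute $O(d\varepsilon^2)$ in expectation.

The remaining part is at most $4(2Ms)^2\|S_{JJ}\|_\square$ in absolute value. Both $\|S\|_\square$ and $\sum_j\|S_{:j}\|$ are at most $d$, so (F5) bounds its expectation by $O(dp^{3/2})=O(d\varepsilon^{5/4})$. Multiplying by $\varepsilon$ completes the proof. ∎

### A.5 Proof of Corollary 1

(i) An orthogonal preprocessing preserves the law of $w$ and the value of $\operatorname{tr}H^{-1}$. By Cauchy–Schwarz, $\sum_i1/(H^{-1})_{ii}\ge d^2/\operatorname{tr}H^{-1}=dh$ in every orthonormal basis. Now apply Theorem 1.

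(ii) The conditional variances of $Tw$ have product $(\det T)^2$. The numbers $\lambda_i^{(0)}$ of the transformed Hessian have product $\det H/(\det T)^2$. Theorem 1 and the inequality of arithmetic and geometric means give

$$
\mathbb E\,\mathrm{loss}\ \ge\ \mathcal E^*\sum_i\sigma_i^2\lambda_i^{(0)}\ \ge\ d\,(\det H)^{1/d}\mathcal E^* .
$$

(iii) Apply Theorem 1 conditionally on the transform. The law of the transformed Hessian is invariant under permutations of the coordinates. Exchanging $i$ and $i-\ell$ shows that $\mathbb E\lambda_i^{(\ell)}=\mathbb E\lambda_{i-\ell}^{(0)}$ for $i>\ell$. Therefore

$$
\sum_i\mathbb E\lambda_i^{(\ell)}\ge\sum_{i\le d-\ell}\mathbb E\lambda_i^{(0)}.
$$

Each of the $\ell$ omitted terms $\lambda_i^{(0)}$ is at most the corresponding diagonal entry of the transformed Hessian, whose mean is $\operatorname{tr}H/d$. ∎
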